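# Global Design of Time-of-Use Tariffs with Few Periods and Separable Costs: an Additive Approximation Scheme, Nearly Optimal under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the bilevel model of Bulaich Mehamdi, van Ackooij, Brotcorne, Gaubert and Jacquet, in which a retailer selects a time-of-use (ToU) schedule and its price levels for clients who shift load and may decline the offer. Their convergence theorem gives asymptotic Clarke criticality for continuous relaxations. Assuming that the supply cost is Lipschitz and separable in time, we prove a finite-time global guarantee for the problem itself. A deterministic algorithm returns an exactly admissible tariff whose profit is within $\varepsilon\Gamma$ of the optimum. The explicit scale $\Gamma$ depends on the clients' loads and participation sensitivities, but not on their flexibility parameters. For a fixed number of periods, and also for pointwise pricing, the running time is $2^{O(\varepsilon^{-2}\log^3(1/\varepsilon))}$ times a polynomial in the input size. The numbers of clients, time steps and subperiods are unrestricted. Under the exponential time hypothesis (ETH), the exponent $\varepsilon^{-2}$ is optimal up to logarithmic factors, already for two periods.

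**Keywords:** Bilevel optimization; Time-of-use pricing; Global optimization; Approximation schemes.

## 1 Introduction

### 1.1 Context and motivation

A ToU tariff assigns each of $T$ time steps to one of $N$ periods and attaches a price to each period. Clients respond in two ways: they move consumption towards cheap steps, and they leave if another contract is better. The retailer therefore faces a bilevel problem with a combinatorial schedule and a nonconcave profit.

Bulaich Mehamdi et al. [Bul+26] introduced a model with all these features and solved its lower level in closed form. Their main algorithmic result is that accumulation points of stochastic gradient ascent are almost surely Clarke critical [Bul+26, Theorem 4.1, Corollaries 4.3 and 4.11]. It applies to pointwise pricing, where every step has its own price. It also applies to a relaxed ToU problem with a fixed order of subperiods and fractional boundaries.

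This result gives no running time, and the relaxed schedule still has to be rounded. It also gives no control of the profit, since any tariff that all clients strictly refuse is critical. The authors list the lack of a global guarantee among their limitations. We determine, up to logarithmic factors in the exponent, how the cost of such a guarantee grows with the accuracy.

### 1.2 Contribution

Throughout, the supply cost is Lipschitz and separable in time (Assumption 1). This covers the linear costs of the case study in [Bul+26], but not every cost allowed by its theory. Errors are measured on the scale $\Gamma$ defined in (2), and $|I|$ denotes the input size.

- *Global guarantee.* Theorem 4.4 computes an admissible tariff within $\varepsilon\Gamma$ of the global optimum. For pointwise pricing it takes time $2^{O(\varepsilon^{-2}\log^3(1/\varepsilon))}|I|^{O(1)}$. For ToU pricing there is an additional factor $T^{O(N)}$, whatever the numbers of subperiods.
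- *Certificates.* The error is relative whenever $\Gamma$ is at most a constant times the optimal profit. We also obtain a certified interval for the price of representability when the computed profits are positive (Corollary 4.5).
- *Optimality of the exponent.* Under ETH, the exponent $\varepsilon^{-2}$ can be lowered by at most a polylogarithmic factor, both for two periods and for pointwise pricing (Theorem 5.2).
- *Role of the scale.* Unless P = NP, the participation sensitivities cannot be removed from $\Gamma$, and its root-mean-square loads cannot be replaced by mean loads (Proposition 5.3).

### 1.3 Related Work

Three lines of work are relevant.

1. *Complexity of pricing.* Kovács [Kov18] proved NP-hardness for a related tariff model. Guruswami et al. [Gur+05] proved APX-hardness of pricing for buyers with fixed bundles. The quadratic model of participation goes back to Jacquet et al. [Jac+24].
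2. *Global schemes.* Approximation schemes for mixed logit pricing [GB22, PM26] are exponential in the number of client segments. Yang and Nikolova [YN15] approximate nonlinear path objectives of fixed rank, whereas here the rank grows with the number of clients. If the total number of subperiods is bounded, the enumeration method of [Bul+26] combined with a price grid already gives a global guarantee. Its cost, however, is exponential in that number.
3. *Techniques.*
   - (a) *Upper bound.* We use exhaustive sampling [AKK99], derandomized by pairwise independence [CG89], and low-rank approximation as for dense problems [FK99]. Lemma 4.3 combines standard dynamic programming on rounded vectors with Blackwell's steering argument [Bla56], which yields a bound of Shapley–Folkman–Starr type [Sta69].
   - (b) *Lower bound.* Encoding a constant-gap problem with about $\varepsilon^{-2}$ variables is also how tight bounds are proved for learning halfspaces with a margin [DKM19].

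The part specific to the present model is the treatment of the clients. Their responses couple all time steps and may be arbitrarily steep in the prices. Table 1 compares the guarantees.

| Reference | Problem | Supply cost | Guarantee | Running time |
|---|---|---|---|---|
| [Bul+26] | pointwise or relaxed ToU | elementary selection | Clarke critical, almost surely | asymptotic |
| This work | pointwise, or exact ToU with $N$ fixed | separable, Lipschitz | within $\varepsilon\Gamma$ of the optimum | $2^{\tilde O(\varepsilon^{-2})}\cdot$ polynomial |

*Table 1: Guarantees for the model of Section 2.*

Section 2 recalls the model, and Section 3 reduces it to a finite problem. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 the remaining questions.

## 2 Electricity pricing model

The model is that of [Bul+26]. We write $[n]=\{1,\dots,n\}$, and $\Pi_C$ denotes the projection onto $C$. All data are rational.

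### 2.1 Retailer's optimization problem

Given prices $p\in\mathbb R^T$, client $k\in[K]$ selects a consumption $x_k^\star(p)$ and a participation level $y_k^\star(p)$. With weights $w_k>0$, the retailer maximizes
$$F(p)=\sum_{k=1}^K w_k\,G_k(p)\,y_k^\star(p),\qquad G_k(p)=\langle p,x_k^\star(p)\rangle-\mathsf C(x_k^\star(p)).$$

**Assumption 1.** The cost is $\mathsf C(x)=\sum_t \mathsf C_t(x_t)$, with $\mathsf C_t(0)=0$. Each $\mathsf C_t$ is $\bar c$-Lipschitz on $[0,\max_k x^{\rm ub}_{t,k}]$ for a given $\bar c\ge0$. At rational points it takes rational values, computable in polynomial time.

### 2.2 Client's optimization problem

Client $k$ has a baseline and bounds $0\le x_k^{\rm lb}\le x_k^0\le x_k^{\rm ub}$, with $x_k^{\rm ub}\neq0$. It also has a flexibility $\alpha_k>0$, a participation sensitivity $\beta_k>0$ and an outside value $\mathsf V_k^0$. The vector $x_k^\star(p)$ is the unique minimizer in
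$$\mathsf V_k(p)=\min\Big\{\langle p,x\rangle+\tfrac1{2\alpha_k}\|x-x_k^0\|_2^2\ :\ x_k^{\rm lb}\le x\le x_k^{\rm ub},\ \sum_tx_t=\sum_tx^0_{t,k}\Big\},$$
and the participation level is
$$y_k^\star(p)=\Pi_{[0,1]}\big(\beta_k(\mathsf V_k^0-\mathsf V_k(p))\big).\tag{1}$$
Maximizing $F$ is equivalent to the bilevel problem [Bul+26, Theorem 3.1 and Corollary 3.4]. We do not need the nondegeneracy conditions of that paper.

Define
$$\bar p=p^{\rm ub}+\bar c,\qquad B_k=\bar p\sqrt T\,\|x_k^{\rm ub}\|_2,\qquad \Gamma=\sum_k w_kB_k(1+\beta_kB_k),\tag{2}$$
where $p^{\rm ub}$ is the price cap. By Cauchy–Schwarz, $B_k$ bounds both the bill of client $k$ and $|G_k|$.

### 2.3 Feasible pricing strategies

Let $0\le p^{\rm lb}<p^{\rm ub}$ and $\mathcal Q_N=\{q: p^{\rm lb}\le q_1\le\dots\le q_N\le p^{\rm ub}\}$. A schedule assigns a period $n_t\in[N]$ to each step $t$. It is *admissible* if each period $n$ occupies exactly $L_n$ steps, which form at most $S_n$ cyclic intervals, called subperiods. Here $1\le S_n\le L_n$ and $\sum_nL_n=T$.

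In *ToU pricing*, the feasible vectors are $p=(q_{n_t})_t$ with $q\in\mathcal Q_N$ and an admissible schedule. In *pointwise pricing*, they form the box $[p^{\rm lb},p^{\rm ub}]^T$; this is the case $N=T$, $L_n=S_n=1$. We denote the optimal values by $F^\star_{\rm ToU}$ and $F^\star_{\rm pw}$, or simply by $F^\star$.

**Remark 2.1.** The scale $\Gamma$ does not involve $\alpha_k$. It is unchanged when every step is split into two equal halves. If $\bar c\le p^{\rm ub}$, then $\Gamma\le4p^{\rm ub}\sqrt T\,L_F$, where $L_F$ is the Lipschitz constant of [Bul+26, Proposition 3.5].

## 3 Mathematical properties and finite reformulation

Fix a power of two $m\ge2$ and put $J=m^2$.

In Sections 3 and 4 we round each $B_k$ up to a rational number at most twice as large. This multiplies $\Gamma$ by at most $4$, which is accounted for in the proof of Theorem 4.4. Set $\omega_k=w_kB_k(1+\beta_kB_k)/\Gamma$, so that $\sum_k\omega_k=1$, and define
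$$\delta_k(p,p')=\frac{|\mathsf V_k(p)-\mathsf V_k(p')|+|G_k(p)-G_k(p')|}{B_k},\qquad \operatorname{dist}(p,p')=\sum_k\omega_k\delta_k(p,p').$$
The function $\operatorname{dist}$ satisfies the triangle inequality. By (1) and $|G_k|\le B_k$,
$$|F(p)-F(p')|\le\Gamma\operatorname{dist}(p,p').\tag{3}$$

We now change units. Divide prices by $\bar p$ and the loads of client $k$ by $B_k/(\bar pT)$, and rescale $\alpha_k$ and that client's supply cost accordingly. Write $\operatorname{av}$ for the average over $t\in[T]$, and omit $k$ when it is fixed. With $u_t=x^{\rm ub}_t$, we then have
$$p^{\rm ub}+\bar c=1,\qquad \operatorname{av}(u^2)\le1.$$

For a price $r\in[p^{\rm lb},p^{\rm ub}]$ and a multiplier $\gamma\in[0,1]$, put
$$x_t(r,\gamma)=\Pi_{[x^{\rm lb}_t,u_t]}\big(x_t^0+\alpha(\gamma-r)\big),$$
$$e_t=x_t-x_t^0,\qquad v_t=rx_t+\frac{e_t^2}{2\alpha},\qquad g_t=rx_t-\mathsf C_t(x_t).$$
For $f\in\{e,v,g\}$, let $f(p,\gamma)=\operatorname{av}\big(f_t(p_t,\gamma)\big)$. We have $|e_t|\le\min(u_t,\alpha)$. Hence the values at two pairs $(r,\gamma)$ and $(r',\gamma')$ satisfy
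$$|v_t-v_t'|\le u_t|r-r'|+2|x_t-x_t'|,\qquad |g_t-g_t'|\le u_t|r-r'|+|x_t-x_t'|.\tag{4}$$

**Lemma 3.1 (Stability of the response).** *Fix a client and $p,p'\in[p^{\rm lb},p^{\rm ub}]^T$. Let $\chi=\Pi_{[-m,m]}$.*

1. *The function $e(p,\cdot)$ is continuous and nondecreasing, and has a root in $[\min_tp_t,\max_tp_t]$. For all $\gamma\in[0,1]$,*
$$|\mathsf V_k(p)/B_k-v(p,\gamma)|+|G_k(p)/B_k-g(p,\gamma)|\le3|e(p,\gamma)|.$$
2. *For all $\gamma\in[0,1]$, writing $\Delta f=f(p,\gamma)-f(p',\gamma)$,*
$$\delta_k(p,p')\le6|e(p,\gamma)|+3|\Delta e|+|\Delta v|+|\Delta g|.$$
3. *If $e(p,\gamma)=0$, then for all $\gamma'\in[0,1]$,*
$$\delta_k(p,p')\le\frac8m+2m\operatorname{av}|p_t-p'_t|+6\operatorname{av}\big|\chi(\alpha(\gamma-p_t))-\chi(\alpha(\gamma'-p'_t))\big|.$$

*Proof.*

1. Each $e_t(p_t,\cdot)$ is continuous and nondecreasing, and vanishes at $p_t$. This gives a root $\gamma^\star$ in the stated interval. The vector $(x_t(p_t,\gamma^\star))_t$ is feasible for the client and minimizes the Lagrangian over the box, so it equals $x^\star_k(p)$. Thus $v(p,\gamma^\star)=\mathsf V_k(p)/B_k$ and $g(p,\gamma^\star)=G_k(p)/B_k$. The differences $x_t(p_t,\gamma)-x_t(p_t,\gamma^\star)$ all have the same sign, so their mean absolute value is $|e(p,\gamma)|$. Now apply (4).
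2. Apply item 1 to $p$ and to $p'$, and use $|e(p',\gamma)|\le|e(p,\gamma)|+|\Delta e|$.
3. Let $X=\operatorname{av}|x_t(p_t,\gamma)-x_t(p_t',\gamma')|$. Then $|e(p',\gamma')|\le X$, so item 1 and (4) give
$$\delta_k(p,p')\le2\operatorname{av}(u_t|p_t-p_t'|)+6X.$$
A step with $u_t>m$ contributes at most $8u_t/T\le8u_t^2/(mT)$. Such steps therefore contribute at most $8/m$ in total. At any other step, replacing $\alpha(\gamma-r)$ by $\chi(\alpha(\gamma-r))$ leaves $x_t(r,\gamma)$ unchanged. The claim follows because projections are nonexpansive. ∎

The next two lemmas discretize the prices uniformly in the flexibilities. Assign period $n$ to the *group*
$$j(n)=1+\lfloor J(L_1+\dots+L_{n-1})/T\rfloor\in[J].$$
In ToU pricing, a word $a\in[J]^T$ is *admissible* if $a_t=j(n_t)$ for some admissible schedule. In pointwise pricing, every word is admissible.

For $r\in\mathcal Q_J$, write $r\circ a=(r_{a_t})_t$. This vector is feasible whenever $a$ is admissible. In the ToU case, the period prices are $q_n=r_{j(n)}$.

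**Lemma 3.2 (Few levels suffice).** *For every feasible $p$ there are $r\in\mathcal Q_J$ and an admissible word $a$ with $\operatorname{dist}(p,r\circ a)\le22/m$.*

*Proof.* Write $p=(q_{n_t})_t$, and raise the price of each period to that of the last period of its group. The result has the form $p'=r\circ a$, where the levels of empty groups are chosen to preserve the order.

In each group, the periods other than the last occupy fewer than $T/J$ steps. The price ranges of the groups have disjoint interiors. Hence every monotone $f$ on $[0,1]$ satisfies
$$\operatorname{av}|f(p_t)-f(p'_t)|\le|f(1)-f(0)|/J.$$
Lemma 3.1(3) with $\gamma'=\gamma$ now gives $\delta_k\le8/m+2m/J+12m/J=22/m$. ∎

A uniform price grid would need a mesh depending on $\max_k\alpha_k$. We instead discretize the gaps between levels, on a scale adapted to the population.

**Lemma 3.3 (A grid of levels).** *One can compute $\widehat{\mathcal Q}\subset\mathcal Q_J$ of size at most $(2m^4+1)^J$, in polynomial time per element, with the following property. For each $r\in\mathcal Q_J$ there is $r'\in\widehat{\mathcal Q}$ such that $\operatorname{dist}(r\circ a,r'\circ a)\le20/m$ for all words $a$.*

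*Proof.*

- *The grid.* For $s\in[0,1]$, let
$$\psi_k(s)=\frac{\min(\alpha_ks,2m)}{2m},\qquad\psi(s)=s+\sum_k\omega_k\psi_k(s).$$
The function $\psi$ is continuous, piecewise affine and strictly increasing, with $\psi(0)=0$ and $\psi(1)\le2$. So the set $\mathcal S=\{s:m^4\psi(s)\in\mathbb Z\}$ consists of at most $2m^4+1$ computable rationals. With $r_0=p^{\rm lb}$, let $\widehat{\mathcal Q}$ be the set of $r\in\mathcal Q_J$ whose gaps $s_j=r_j-r_{j-1}$ all lie in $\mathcal S$.

  Given $r\in\mathcal Q_J$, round each gap $s_j$ down to $s'_j\in\mathcal S$. This defines $r'\in\widehat{\mathcal Q}$, and
$$|r_j-r_j'|\le\sum_l(s_l-s_l'),\qquad\sum_l\big(\psi(s_l)-\psi(s_l')\big)\le m^{-2}.\tag{5}$$

- *Moving the multiplier.* Fix $a$ and $k$. Take a root $\gamma\in[r_0,r_J]$ of $e(r\circ a,\cdot)$ and an index $i$ with $r_{i-1}\le\gamma\le r_i$. The numbers $\nu_-=\alpha(\gamma-r_{i-1})$ and $\nu_+=\alpha(r_i-\gamma)$ sum to $\alpha s_i$. Lower them to $\nu'_\pm\ge0$ with sum $\alpha s_i'$, removing first their excess over $m$.

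  The total excess is at least $(\alpha s_i-2m)^+$. Hence each of $\min(\nu_\pm,m)$ decreases by at most
$$\big(\alpha s_i-\alpha s_i'-(\alpha s_i-2m)^+\big)^+=2m\big(\psi_k(s_i)-\psi_k(s_i')\big).$$
Put $\gamma'=r'_{i-1}+\nu'_-/\alpha$.

- *Conclusion.* We have
$$\chi(\alpha(\gamma-r_j))=\begin{cases}\phantom{-}\min\{m,\ \min(\nu_-,m)+2m\sum_{j<l<i}\psi_k(s_l)\},&j<i,\\-\min\{m,\ \min(\nu_+,m)+2m\sum_{i<l\le j}\psi_k(s_l)\},&j\ge i,\end{cases}$$
and the same formula holds with primes. The two values thus differ by at most $2m\sum_l(\psi_k(s_l)-\psi_k(s'_l))$. Sum Lemma 3.1(3) over $k$ with weights $\omega_k$ and use (5). This gives $\operatorname{dist}\le8/m+12m\cdot m^{-2}=20/m$. ∎

## 4 Solution method

It remains to search over admissible words for each $r\in\widehat{\mathcal Q}$. We first guess all the clients' multipliers at once, which makes the relevant quantities additive in time. We then compress these quantities to a dimension independent of $K$ and $T$. Finally, we search over paths in a graph.

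### 4.1 Guessing the multipliers

**Lemma 4.1.** *Given $r\in\widehat{\mathcal Q}$, one can compute a set $\mathcal M_r\subset[0,1]^K$ of size at most $4T^2J^J$, in polynomial time per element, with the following property. For every word $a$, some $\hat\gamma\in\mathcal M_r$ satisfies*
$$\sum_k\omega_k|e_k(r\circ a,\hat\gamma_k)|\le4/m.$$

*Proof.* If $T\le J$, list exact roots for all words. Suppose now that $T>J$.

- *Construction.* Choose a prime $\pi\in[T,2T]$, identify $\mathbb Z/\pi\mathbb Z$ with $[\pi]$, and set $e_{t,k}\equiv0$ for $t>T$. For each pair $(\xi,\zeta)\in(\mathbb Z/\pi\mathbb Z)^2$, put $t_i=\xi+i\zeta$ for $i\in[J]$. For each such pair and each $(j_1,\dots,j_J)\in[J]^J$, let $\hat\gamma_k$ be the smallest root in $[0,1]$ of
$$\hat e_k(\gamma)=\frac{\pi}{TJ}\sum_{i=1}^Je_{t_i,k}(r_{j_i},\gamma).$$
This function is continuous, piecewise affine and nondecreasing, with $\hat e_k(0)\le0\le\hat e_k(1)$. So the root exists and is computable. These vectors $\hat\gamma$ form $\mathcal M_r$.

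- *Analysis.* Fix $a$, draw $(\xi,\zeta)$ uniformly, and take $j_i=a_{t_i}$, or $j_i=1$ if $t_i>T$. Abbreviate $e(\gamma)=e_k(r\circ a,\gamma)$. The $t_i$ are uniform and pairwise independent. For fixed $\gamma$, the variable $\hat e_k(\gamma)$ therefore has mean $e(\gamma)$ and variance at most $\pi\operatorname{av}(u^2)/(TJ)\le2/m^2$.

  Let $\theta>0$. If $e$ exceeds $\theta$ somewhere, fix $\gamma_\theta$ with $e(\gamma_\theta)=\theta$. The event $e(\hat\gamma_k)>\theta$ forces $\hat\gamma_k>\gamma_\theta$, and hence $\hat e_k(\gamma_\theta)\le0$. By Chebyshev's inequality, it has probability at most $2/(m\theta)^2$. The lower tail is symmetric, so
$$\mathbb E|e(\hat\gamma_k)|\le\int_0^\infty\min\{1,4/(m\theta)^2\}\,d\theta=4/m.$$
Sum over $k$ with weights $\omega_k$, and choose an outcome whose value is at most the mean. ∎

### 4.2 Dimension reduction

Put $\lambda=1+\log_2J$ and $d=\lambda^2m^2$.

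**Lemma 4.2.** *Given $r\in\widehat{\mathcal Q}$ and $\hat\gamma\in\mathcal M_r$, one can compute in polynomial time vectors $\phi_t(j)\in\mathbb Q^d$, for $t\in[T]$ and $j\in[J]$, such that*
$$T\sum_t\max_j\|\phi_t(j)\|_2^2\le(13\lambda)^2.$$
*Moreover, write $\phi(a)=\sum_t\phi_t(a_t)$. If two words satisfy $\|\phi(a)-\phi(a')\|_2\le1/m$, then*
$$\operatorname{dist}(r\circ a,r\circ a')\le6\sum_k\omega_k|e_k(r\circ a,\hat\gamma_k)|+58/m.$$

*Proof.*

- *Encoding the levels.* We use the standard dyadic decomposition, with one coordinate for each dyadic interval of $[J]$. Let $z_j$ indicate the $\lambda$ intervals containing $j$. Let $o_i$ indicate a partition of $\{i,\dots,J\}$ into at most $\lambda$ dyadic intervals. Then $\langle o_i,z_j\rangle=\mathbf 1[j\ge i]$. Thus every sequence $(f_j)_{j\in[J]}$ can be written as $f_j=\langle A,z_j\rangle$, where
$$A=f_1o_1+\sum_{i\ge2}(f_i-f_{i-1})o_i,\qquad\|A\|_2\le\sqrt\lambda\Big(|f_1|+\sum_{i\ge2}|f_i-f_{i-1}|\Big).$$

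  Apply this to the sequences $j\mapsto f_{t,k}(r_j,\hat\gamma_k)$ for $f\in\{e,v,g\}$. Their entries are at most $\frac32u_t$ in absolute value. Their total variation is at most $3u_t$, by (4) and the monotonicity of $x_t$ in the price. So $\|A\|_2\le5\sqrt\lambda\,u_t$.

  Concatenate these vectors over $t$ and divide by $T$. With $Z(a)=(z_{a_1},\dots,z_{a_T})$, we obtain vectors $A_{k,f}$ such that
$$f_k(r\circ a,\hat\gamma_k)=\langle A_{k,f},Z(a)\rangle,\qquad\|A_{k,f}\|_2^2\le25\lambda/T.$$

- *Truncating the spectrum.* The matrix $\Omega=\sum_{k,f}\omega_kA_{k,f}A_{k,f}^\top$ is positive semidefinite, with trace at most $\tau=75\lambda/T$. Its $d$ leading eigenpairs give a matrix $R$ with $d$ rows, padded with zeros if necessary, such that
$$\|\Omega-R^\top R\|_{\rm op}\le2\tau/d,\qquad\|R\|_F^2\le2\tau.$$
Exact eigenpairs satisfy these bounds without the factors $2$. It therefore suffices to diagonalize $\Omega/\tau$ up to an inverse-polynomial error. Jacobi's method [GV13, Section 8.5] does this in polynomial time, and we can take $R$ rational.

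  Split $R=(R_1,\dots,R_T)$ by time step, and put $\phi_t(j)=R_tz_j$. Then
$$T\sum_t\max_j\|\phi_t(j)\|_2^2\le T\lambda\|R\|_F^2\le150\lambda^2.$$

- *The error.* The vector $\Delta=Z(a)-Z(a')$ satisfies $\|\Delta\|_2^2\le2\lambda T$. Hence
$$\Delta^\top\Omega\Delta\le\|R\Delta\|_2^2+4\tau\lambda T/d\le301/m^2.$$
By Cauchy–Schwarz,
$$\sum_k\omega_k\big(3|\Delta e_k|+|\Delta v_k|+|\Delta g_k|\big)\le\sqrt{11\,\Delta^\top\Omega\Delta}\le58/m.$$
Lemma 3.1(2) concludes the proof. ∎

### 4.3 Searching the schedules

We represent admissible words by a *layered graph*. Its nodes lie in layers $0,\dots,T$, and each arc joins consecutive layers and carries a letter of $[J]$. A *full path* runs from layer $0$ to layer $T$. Let $W$ be the size of the graph.

For pointwise pricing, take one node per layer and $J$ parallel arcs per step. Then $W=O(TJ)$.

For ToU pricing, a node of layer $t$ records:

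- a declared period $n_0$, which stands for $n_T$;
- the current period $n_t$;
- for each $n$, the number of steps $1\le s\le t$ with $n_s=n$, which must be at most $L_n$;
- for each $n$, the number of steps $1\le s\le t$ with $n_s=n\ne n_{s-1}$, which must be at most $S_n$.

An arc chooses the next period $n$, updates the record and carries the letter $j(n)$. In layer $T$ we keep only the nodes with $n_T=n_0$. Since $\sum_nL_n=T$, the full paths are exactly the admissible schedules. Moreover,
$$W=O\Big(N^3\prod_n(L_n+1)(S_n+1)\Big)=T^{O(N)}.$$

Rounding partial sums of $\phi$ at every step would create $T^{\Theta(d)}$ states. The next lemma avoids this.

**Lemma 4.3.** *Suppose that $T\sum_t\max_j\|\phi_t(j)\|_2^2\le1$, and let $0<\eta\le1$. One can compute a list of full paths such that every full path has its $\phi$-value within Euclidean distance $\eta$ of that of a listed path. The running time is $(2d/\eta)^{O(d)}$ times a polynomial in $W$ and the encoding length of $\phi$.*

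*Proof.* Let $M=\lceil64/\eta^2\rceil$, and let $\Theta$ be the grid of mesh $1/(M^2d)$ in $[-1,1]^d$. Rounding a point of this cube to $\Theta$, coordinatewise towards zero, moves it by at most $M^{-2}$.

- *Windows and candidates.* Suppose first that $T>M$. Cut $[T]$ into $M$ consecutive windows of at most $2T/M$ steps each. Let $\sigma_i$ be the sum of $\max_j\|\phi_t(j)\|_2$ over window $i$. By Cauchy–Schwarz,
$$\sum_i\sigma_i\le1,\qquad\sum_i\sigma_i^2\le2/M.$$
For each window, each connected pair of nodes at its two ends and each $\theta\in\Theta$, compute a subpath between these nodes that minimizes $\langle\theta,\phi\rangle$. This is a shortest-path problem in an acyclic graph. Call the resulting subpaths *candidates*.

- *Candidates approximate every path.* Let $P_1,\dots,P_M$ be the pieces of a full path, and set $E_0=0$. Given $E_{i-1}$, round it to $\theta_i\in\Theta$. Let $P_i'$ be the candidate for $\theta_i$ with the same end nodes as $P_i$. Put
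$$\Delta_i=\phi(P_i')-\phi(P_i),\qquad E_i=E_{i-1}+\Delta_i.$$
Then $\langle\theta_i,\Delta_i\rangle\le0$ and $\|\Delta_i\|_2\le2\sigma_i$. Therefore
$$\|E_i\|_2^2\le\|E_{i-1}\|_2^2+4\sigma_i/M^2+4\sigma_i^2.$$
By induction, $\|E_i\|_2^2\le12/M$, which also keeps $E_i$ in the cube. The candidates $P_i'$ concatenate to a full path whose $\phi$-value is within $\sqrt{12/M}\le\eta/2$ of the original one.

  If $T\le M$, take single steps as windows and all arcs as candidates. The same conclusion is then immediate, and $\sum_i\sigma_i\le1$ still holds.

- *Dynamic programming.* Round the $\phi$-value of each candidate to $\Theta$. Define the *state* of a concatenation of candidates starting in layer $0$ as its last node together with the sum of its rounded values. This sum lies in $\Theta$, because $\sum_i\sigma_i\le1$. Process the windows in order, keeping one path for each reachable state.

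  Two full concatenations with the same state have $\phi$-values within $2M\cdot M^{-2}\le\eta/2$ of each other. The paths kept at the end thus form the required list. The running time follows from $|\Theta|=(2M^2d+1)^d$. ∎

### 4.4 The approximation scheme

**Algorithm 1** (Global design of a tariff).

1. Let $m$ be the least power of two with $m\ge500/\varepsilon$. Build the layered graph and $\widehat{\mathcal Q}$.
2. For each $r\in\widehat{\mathcal Q}$ and each $\hat\gamma\in\mathcal M_r$:
   - compute $\phi$ by Lemma 4.2;
   - apply Lemma 4.3 to $\phi/(13\lambda)$ with $\eta=1/(13\lambda m)$;
   - evaluate $F(r\circ a')$ for the word $a'$ of each listed path.
3. Return the best tariff found. In the ToU case, the path gives the schedule and $q_n=r_{j(n)}$.

**Theorem 4.4.** *Let Assumption 1 hold and let $0<\varepsilon\le1/2$. Algorithm 1 is deterministic and returns a feasible tariff $\hat p$ with*
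$$F(\hat p)\ge F^\star-\varepsilon\Gamma,$$
*where $\Gamma$ is given by (2). Its running time is $2^{O(\varepsilon^{-2}\log^3(1/\varepsilon))}|I|^{O(1)}$ for pointwise pricing, and this quantity times $T^{O(N)}$ for ToU pricing. All implied constants are independent of the instance and of $\varepsilon$.*

*Proof.*

- *Accuracy.* Every tariff examined is feasible. Let $p^\star$ be optimal. Lemmas 3.2 and 3.3 give $r\in\widehat{\mathcal Q}$ and an admissible word $a$ with $\operatorname{dist}(p^\star,r\circ a)\le42/m$. Choose $\hat\gamma\in\mathcal M_r$ for $a$ by Lemma 4.1.

  In the iteration $(r,\hat\gamma)$, Lemma 4.3 lists a word $a'$ with $\|\phi(a)-\phi(a')\|_2\le1/m$. By Lemma 4.2, $\operatorname{dist}(r\circ a,r\circ a')\le(24+58)/m$. Hence $\operatorname{dist}(p^\star,r\circ a')\le124/m$. By (3), and allowing the factor $4$ from rounding the $B_k$, the loss is at most $496\,\Gamma/m\le\varepsilon\Gamma$.

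- *Complexity.* There are at most $2^{O(m^2\log m)}T^2$ iterations. Each takes time $2^{O(d\log m)}(|I|+W)^{O(1)}$, with $d=O(m^2\log^2m)$. Evaluating $F$ exactly only requires the root of one piecewise affine function per client. All numbers have encoding length polynomial in $|I|$ and $m$. ∎

The proof applies unchanged to any nonempty subset of the admissible schedules that is described by a layered graph, with a running time polynomial in the size of that graph. Mandatory off-peak windows, for example, amount to deleting arcs.

**Corollary 4.5.** *Let Assumption 1 hold.*

1. *As $\varepsilon\to0$, every accumulation point of the returned tariffs is a global maximizer.*
2. *If $\Gamma\le\kappa F^\star$, running the algorithm with accuracy $\varepsilon/\kappa$ gives a profit of at least $(1-\varepsilon)F^\star$.*
3. *Suppose that the computed profits satisfy $\hat F_{\rm pw}>0$ and $\hat F_{\rm ToU}\ge0$. Then the price of representability $\operatorname{PoR}=1-F^\star_{\rm ToU}/F^\star_{\rm pw}$ of [Bul+26] satisfies*
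$$1-\frac{\hat F_{\rm ToU}+\varepsilon\Gamma}{\hat F_{\rm pw}}\le\operatorname{PoR}\le1-\frac{\hat F_{\rm ToU}}{\hat F_{\rm pw}+\varepsilon\Gamma}.$$

*Proof.* All three items follow from $\hat F\le F^\star\le\hat F+\varepsilon\Gamma$. The first also uses the continuity of $F$ and the closedness of the feasible set. ∎

**Remark 4.6.** The hypothesis of item 2 can be checked on a flat tariff, under which no client shifts load. Suppose that, for some $\theta\in(0,1]$, a flat tariff gives $G_k\ge\theta B_k$ and $y_k^\star\ge\theta$ for all $k$, and that $\beta_kB_k\le1/\theta$ for all $k$. Then $F^\star\ge\theta^2\sum_kw_kB_k\ge\theta^3\Gamma/2$, regardless of $T$, $K$ and the $\alpha_k$.

## 5 Lower bounds

We use three known results.

- **(H1)** ETH implies that 3-SAT with $n$ clauses cannot be decided in time $2^{o(n)}$ [IPZ01].
- **(H2)** Dinur's quasilinear PCP theorem [Din07], followed by the linear-size reductions of [PY91], gives constants $D,c_0\in\mathbb N$ and a rational $\delta>0$ with the following property. A 3-SAT formula with $n$ clauses is mapped in polynomial time to a rational $\theta\in[\delta,D/2]$ and a graph with $T=O(n\log^{c_0}n)$ vertices and degrees at most $D$. Its maximum cut $\operatorname{mc}$ is at least $\theta T$ if the formula is satisfiable, and at most $(\theta-\delta)T$ otherwise.
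- **(H3)** For fixed $\ell$, one can construct in polynomial time a multiset of vectors in $\{\pm1\}^n$ whose uniform distribution has unbiased, $\ell$-wise independent coordinates [ABI86].

In (H2) we replace the graph by an even number of disjoint copies. We may thus assume that $T$ is large and that some maximum cut is a bisection. Let $\mathcal N$ denote a standard Gaussian variable.

**Lemma 5.1.** *For every Lipschitz $f:\mathbb R\to\mathbb R$ and every $\eta>0$, there is $\ell$ with the following property. Let $Y=\sum_ic_i\xi_i$, where the $\xi_i$ are unbiased $\ell$-wise independent signs, $\max_i|c_i|\le1/\ell$ and $\sigma^2=\sum_ic_i^2\le1$. Then $|\mathbb Ef(Y)-\mathbb Ef(\sigma\mathcal N)|\le\eta$.*

*Proof.* Otherwise there are counterexamples $Y_\ell$ with $\ell\to\infty$ and, along a subsequence, $\sigma_\ell\to\sigma$. The corresponding fully independent sums converge in law to $\sigma\mathcal N$, by the central limit theorem. Their moments converge as well, by Khintchine's inequality. Each fixed moment of $Y_\ell$ eventually equals that of the independent sum. The method of moments therefore gives $Y_\ell\to\sigma\mathcal N$ in law. Since the second moments are bounded, $\mathbb Ef(Y_\ell)\to\mathbb Ef(\sigma\mathcal N)$, a contradiction. ∎

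**Theorem 5.2.** *Consider pointwise pricing, or ToU pricing with $N=2$ and $S_1,S_2$ part of the input. The following hold for algorithms that return a feasible tariff within $\varepsilon\Gamma$ of the optimum, even when $\mathsf C=0$ and $\Gamma\le56F^\star$.*

1. *Unless P = NP, none runs in time polynomial in $|I|$ and $1/\varepsilon$.*
2. *Under ETH, there is a constant $c$ such that none runs in time $|I|^{O(\varepsilon^{-2}/\log^c(1/\varepsilon))}$. In particular, none runs in time $2^{O(\varepsilon^{-s})}|I|^{O(1)}$ with $s<2$.*

*Proof.* Take a graph from (H2), orient its edges arbitrarily, and identify its vertices with the time steps. Let $\eta=\delta/(30D^2)$, choose $\ell$ by Lemma 5.1 for $f(y)=y^+$, and assume $T\ge\ell^2$.

- *The instance.* Prices lie in $[0,2]$ and $\mathsf C=0$. In the ToU case, $L_1=L_2=S_1=S_2=T/2$. There are two kinds of clients.

  The *anchor* has weight $1$, baseline $1/T$ at each step, $\beta=2$ and $\mathsf V^0=3/2$.

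  Let $\Xi$ be a multiset from (H3), with coordinates indexed by the edges. For each $\xi\in\Xi$, a *graph client* has weight $1/|\Xi|$, parameters $\beta=\mathsf V^0=1$, and baseline
$$x^0(\xi)=\frac1T\Big(\mathbf 1-\frac1{2D}\sum_{(s,t)\text{ edge}}\xi_{st}(\mathbf 1_s-\mathbf 1_t)\Big)\in\Big[\frac1{2T},\frac3{2T}\Big]^T.$$

  All clients have total energy $1$, so their outside values are those of flat tariffs. All have $\alpha=1$, $x^{\rm lb}=x^0-T^{-4}\mathbf 1$ and $x^{\rm ub}=x^0+T^{-3}\mathbf 1$.

  The instance has size polynomial in $T$. Since $x_t^{\rm ub}\le2/T$, we have $B_k\le4$ and $\Gamma\le36+20=56$. The flat price $1$ earns $1$, so $F^\star\ge1$.

- *Freezing the loads.* Every feasible load is within $T^{-2}$ of its baseline in the $\ell_1$ norm. Hence $\mathsf V_k(p)$ and $G_k(p)$ are both within $2T^{-2}$ of $\langle p,x_k^0\rangle$. It follows that $F=F^0+O(T^{-2})$ uniformly, where $F^0$ is the profit with all loads frozen at their baselines.

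  Let $\mu=\operatorname{av}(p_t)$. The frozen bill of a graph client is $b=\mu-Y/\sqrt T\in[0,2]$, where
$$Y=\frac1{2D\sqrt T}\sum_{(s,t)}\xi_{st}(p_s-p_t).$$
For $\xi$ uniform in $\Xi$, the variance $\sigma(p)^2$ of $Y$ is a convex function of $p$. Its maximum over the box is therefore attained at a vertex, and equals
$$\sigma_\star^2=\operatorname{mc}/(D^2T)\le1.$$
This value is attained by the tariff $p^\circ\in\{0,2\}^T$ given by a maximum cut that is a bisection. The tariff $p^\circ$ is feasible in both problems and has $\mu=1$.

- *The optimal value.* The anchor contributes $\mu\,\Pi_{[0,1]}(3-2\mu)\le1-|\mu-1|$, with equality at $\mu=1$. A graph client contributes, per unit weight,
$$b(1-b)^+\le(1-b)^+\le|\mu-1|+Y^+/\sqrt T.$$
At $\mu=1$, this contribution is at least $Y^+/\sqrt T-Y^2/T$. Consequently,
$$F^0(p)\le1+\frac{\mathbb EY^+}{\sqrt T}\quad\text{for all }p,\qquad F^0(p^\circ)\ge1+\frac{\mathbb EY^+}{\sqrt T}-\frac1T.$$
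The coefficients of $Y$ are at most $1/\sqrt T\le1/\ell$ in absolute value. Lemma 5.1 thus gives, for both problems,
$$\big|\sqrt T(F^\star-1)-\sigma_\star/\sqrt{2\pi}\big|\le\eta+O(T^{-1/2}).$$

- *Conclusion.* In the two cases of (H2), the bounds on $\sigma_\star^2$ differ by $\delta/D^2$. The bounds on $\sigma_\star/\sqrt{2\pi}$ therefore differ by at least $\delta/(6D^2)=5\eta$.

  Take $\varepsilon=\eta/(112\lceil\sqrt T\rceil)$. For large $T$, the returned profit $\hat F$ determines $\sigma_\star/\sqrt{2\pi}$ to within $2\eta$, which decides satisfiability. Since $\varepsilon^{-2}=\Theta(T)$, item 1 follows. With $c=c_0+2$, the running time in item 2 would be $2^{O(T/\log^{c-1}T)}=2^{o(n)}$, contradicting (H1). ∎

In these instances $F$ vanishes on the open box $(3/2,2)^T$. Every point of that box is Clarke critical and loses at least $\Gamma/56$. Criticality therefore does not imply the guarantee of Theorem 4.4.

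**Proposition 5.3.** *Unless P = NP, no algorithm achieves error $\varepsilon\Gamma'$ under Assumption 1 in polynomial time for each fixed $\varepsilon$, in either of the following cases.*

1. *$\Gamma'=\sum_kw_kB_k$, for pointwise pricing or for $N=2$.*
2. *$\Gamma'$ is given by (2) with $\|x_k^{\rm ub}\|_1$ in place of $\sqrt T\|x_k^{\rm ub}\|_2$, for pointwise pricing.*

*Proof.* Write $\Pi=\Pi_{[0,1]}$.

1. *Participation sensitivities.* We modify the instance of Theorem 5.2, after taking copies so that $T$ is a perfect square. Give the graph clients $\beta=\sqrt T$. Set $\mathsf C_t(x)=5(x-2/T)^+$, which vanishes on the loads of all existing clients. Add a client of weight $1$, with baseline $4/T$ at each step, $\beta=\sqrt T$ and $\mathsf V^0=4$, and with flexibility and bounds defined as before. Then $\Gamma'=O(1)$ and $F=F^0+O(T^{-3/2})$.

   The new client has frozen margin $4\mu-10\le-2$. It thus contributes at most $-\Pi(\sqrt T(1-\mu))$, and exactly zero at $\mu=1$. A graph client contributes
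   $$b\,\Pi\big(\sqrt T(1-\mu)+Y\big)\le\Pi\big(\sqrt T(1-\mu)\big)+\Pi(Y),$$
   because $\Pi$ is subadditive and $b\le1$ whenever the client participates. Hence $F^0(p)\le1+\mathbb E\Pi(Y)$, with equality up to $T^{-1/2}$ at $p^\circ$.

   Choose $\ell$ by Lemma 5.1 for $f=\Pi$. For large $T$, the value $F^\star$ is then within any prescribed constant of $1+\mathbb E\Pi(\sigma_\star\mathcal N)$. On $(0,1]$, the derivative of $\sigma\mapsto\mathbb E\Pi(\sigma\mathcal N)$ is at least $\mathbb E[\mathcal N\mathbf 1_{0<\mathcal N<1}]>0$. The two cases of (H2) are therefore separated by a constant, which a fixed $\varepsilon$ detects.

2. *Root-mean-square loads.* Consider $K$ buyers, each of whom buys a given set of one or two items if its total price is at most $1$. Maximizing the revenue $\operatorname{Rev}(p)$ is APX-hard [Gur+05]; see also [BB07]. Prices may be restricted to $[0,1]$, and the flat price $1/2$ earns at least $K/2$.

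   Identify items with steps and take $\mathsf C=0$. Turn each buyer into a client of weight $1$ for which $x^{\rm lb}=x^0=x^{\rm ub}$ is the indicator of its set, with $\beta_k=\beta$ and $\mathsf V_k^0=1+1/\beta$. Then
   $$\operatorname{Rev}(p)\le F(p)\le(1+1/\beta)\operatorname{Rev}\big(p/(1+1/\beta)\big),\qquad\Gamma'\le2K(1+2\beta).$$
   Taking $\beta$ large and then $\varepsilon$ small would give a polynomial-time approximation scheme for $\operatorname{Rev}$. ∎

## 6 Concluding observations and perspectives

For Lipschitz time-separable costs, pointwise tariffs and ToU tariffs with a fixed number of periods can be optimized globally to within $\varepsilon\Gamma$ in time $2^{\tilde O(\varepsilon^{-2})}|I|^{O(1)}$. Under ETH, the exponent is optimal up to logarithmic factors. Two properties of the model make this possible. Each client's load is monotone in a single multiplier, which removes the dependence on flexibility. Pieces of schedules with the same counters at their ends can be exchanged, which preserves the calendar constraints exactly.

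The result has three limitations. The constants are large, so the algorithm is a complexity result and does not replace the gradient method of [Bul+26] in practice. The error is additive, and it becomes relative only under a condition such as that of Remark 4.6. Finally, costs that couple time steps are not covered.

The main open question is whether the factor $T^{O(N)}$ can be made polynomial in $N$ for arbitrary durations $L_n$ and subperiod limits $S_n$, as it is for pointwise pricing.
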